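# FokasNets at a Dirichlet–Neumann junction: Sharp limits of the Global Relation completion on the disk

Claude

*Autonomous unpublished manuscript*

**Abstract.** FokasNets compute the missing boundary values of a Physics-Informed Neural Network from the Global Relation. They reach errors near $10^{-10}$ on mixed problems with smooth manufactured solutions. We determine what their nodal construction on the disk can achieve when the data are smooth but the solution has the usual square-root singularities at the Dirichlet–Neumann junctions. We treat monotone reactions of at most exponential growth, with $M$ equispaced nodes and exact volume moments.

For networks with sufficiently small PDE residual, we find the leading term of the interior error. Its first-order part vanishes only if each junction lies $\sigma_*\approx0.69001$ grid spacings from the first unknown node. No placement of the grid gives more than second order, and when half of the circle is Dirichlet the order is exactly one. An explicit change of one matrix entry per junction raises the $L^2$ order to $3/2$, the best possible for this trace space among approximations with Laplacian bounded in $L^2$. Finally, for Poisson's equation with the loss integrated and minimized exactly, training the missing trace leaves an error of at least $c/\log M$, whereas computing it from the Global Relation gives $O(M^{-1/2+\delta})$ for every $\delta>0$.

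## 1 Introduction

Physics-Informed Neural Networks (PINNs) [1] solve a PDE by minimizing its residuals, and Dirichlet data can be built into them through a lift [2]. In a mixed problem, part of the trace needed by the lift is unknown. Georgiou, Shukla, Fokas and Karniadakis [3] proposed to compute this part from the Global Relation (GR) of the Fokas method [4]. On the disk, their FokasNets use 65 equispaced nodes and attain errors near $10^{-10}$, improving on lifted PINNs in which the same nodal values are trained.

These experiments use smooth manufactured solutions. Smooth *data*, however, normally produce a square-root singularity wherever the boundary condition changes type [5]. The approximation theorems of [3] give no rate, and the residual convergence result [3, Corollary 4.5] needs a $C^2$ solution. This leaves three questions. How accurate is the completion on such data? How much better could any completion be? Is computing the trace provably better than training it?

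Several related phenomena are known. Singularities pollute finite difference and finite element solutions far from the singular point. The idea of removing this pollution by changing a few matrix entries goes back to Zenger and Gietl [6] and is developed in [7, 8]. Displacement of an edge by a fraction of a cell is familiar from vortex lattices [9] and crack-tip elements [10], and Siegmund [11] obtained such a constant for random walks by Wiener–Hopf factorization. Difference weights of the spectral type met below appear in [12]. High-order solvers for the mixed problem are available if the boundary representation is adapted to the singularity [13]. Least-squares methods are known to lose accuracy at singularities [14], and Lee [15] studies when integral constraints improve PINNs. To our knowledge, no convergence rate or lower bound has been published for the completion of [3].

We answer the three questions for the disk with one Dirichlet arc. We assume smooth data, a monotone reaction of at most exponential growth, exact volume moments and nonzero square-root coefficients. Our contributions are the following.

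1. We find the leading interior error of any FokasNet with sufficiently small PDE residual (Theorem 4.1). It is governed by the constant:
$$\sigma_*=\frac34-\frac1{2\pi}\int_0^{\pi/2}\frac{\log(v/\sin v)}{\sin^2v}\,dv\approx0.69001. \tag{1.1}$$

2. For the completion of [3], we show that interior error plus PDE residual is at least $cM^{-2}$, for every network and every rotation of the grid. On the half-Dirichlet configuration of [3], it is at least $cM^{-1}$ (Corollary 4.2).

3. We give a closed-form correction of one entry per junction. For small PDE residual, it yields order $2$ on compact subsets and order $3/2$ in $L^2$. Among approximations with the same trace space and Laplacian bounded in $L^2$, the order $3/2$ is optimal. In the same class, a trace of optimal uniform accuracy prevents the Neumann residual from tending to zero (Theorem 4.4).

4. For Poisson's equation with the loss integrated and minimized exactly, we prove that the lifted PINN needs exponentially many nodes to reach an accuracy that the Fokas-PINN reaches with polynomially many (Theorem 5.2).

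Section 2 fixes the setting, and Section 3 solves the finite Global Relation near one junction. Section 4 contains the error analysis, Section 5 compares computed and trained traces, and Section 6 works out an example.

## 2 Problem setting and preliminaries

Let $\mathbb D$ be the unit disk and $\mathbb T$ its boundary. Let $\Gamma_D$ be a closed arc of length $\alpha\in(0,2\pi)$, whose two endpoints we call the *junctions*, and let $\Gamma_N=\mathbb T\setminus\Gamma_D$. We consider:
$$-\Delta u+R(u)=F\ \text{ in }\mathbb D,\qquad u=g_D\ \text{ on }\Gamma_D,\qquad \partial_nu=w_N\ \text{ on }\Gamma_N. \tag{2.1}$$
Throughout, $F\in C^\infty(\overline{\mathbb D})$, the data $g_D,w_N$ have fixed extensions in $C^\infty(\mathbb T)$, and $R$ is smooth with $0\le R'(v)\le C\mathrm e^{C|v|}$. This includes $R(v)=0$, $v^3$ and $\mathrm e^v$. By convex minimization and truncation, (2.1) has a unique weak solution $u\in H^1\cap L^\infty$. We write $g=u|_{\mathbb T}$, $w=\partial_nu$ and $q[v]=R(v)-F$.

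### 2.1 The Fokas-PINN on the disk

Let $L$ be harmonic extension and $\Lambda=\partial_nL$, which multiplies the $\nu$-th Fourier coefficient by $|\nu|$. Let $G$ be the inverse of $-\Delta$ with zero trace. The adjoint $L^*=-\partial_nG$ is bounded from $H^k(\mathbb D)$ to $H^{k+1/2}(\mathbb T)$ for $k\ge0$. The Global Relation for all harmonic tests is the identity:
$$\partial_nv=\Lambda(v|_{\mathbb T})+L^*\Delta v. \tag{2.2}$$

Take $M=2N+1$ equispaced nodes with spacing $h=2\pi/M$, rotated arbitrarily. The sets $\mathrm{pre}$ and $\mathrm{un}$ consist of the nodes on $\Gamma_D$ and $\Gamma_N$. A node at a junction may be put in either set.

Let $\mathcal T_N$ be the trigonometric polynomials of degree at most $N$, and let $\mathcal T_N^0$ be those vanishing on $\mathrm{pre}$. We write $P_N$ for Fourier truncation and $I_M$ for nodal interpolation. The trapezoidal rule is exact for products:
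$$\langle f,f'\rangle:=\int_{\mathbb T}ff'=h\sum_jf(\vartheta_j)f'(\vartheta_j),\qquad f,f'\in\mathcal T_N. \tag{2.3}$$

At a junction $a$, let $x$ be arc length from $a$, positive towards $\Gamma_N$, and put $\zeta=x-i\log r$. Locally we number the nodes as $x=(j+\sigma_a)h$, where $\sigma_a\in[0,1]$ and the unknown nodes have $j\ge0$. The node $j=0$ is denoted by $\vartheta_a$.

**Definition 2.1 (Weighted completion).** Choose weights $|t_a|\le3/4$ and set:
$$\tau_a=-\frac{\pi}{\mathrm e}\,\frac{t_a}{1+t_a}.$$
A *completed approximation* is a function $u_\theta\in H^2(\mathbb D)$ whose trace $g_M$ lies in $\mathcal T_N$, equals $g_D$ on $\mathrm{pre}$, and satisfies:
$$\Lambda g_M+P_NL^*q[u_\theta]+\frac1h\sum_a\tau_a\mathbf 1_{\{\vartheta_a\}}(g_M-g_D)=w_N\quad\text{on }\mathrm{un}. \tag{2.4}$$
Its PDE residual is $\rho=-\Delta u_\theta+q[u_\theta]$.

For $t_a=0$, (2.4) is the completion of [3, Appendix B.1] with exact volume moments. The Fokas-PINN is the case $u_\theta=Lg_M+(1-r^2)v_\theta$, with $v_\theta$ a $\tanh$ network. A nonzero weight changes one diagonal entry of the matrix and the matching entry of the right-hand side.

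All statements concern sufficiently large $M$. Constants may depend on (2.1), but not on $M$, the rotation, the weights or the network. The symbol $O(h^\infty)$ means $O(h^k)$ for every $k$.

### 2.2 Behaviour at a junction

Let $\Phi_b(x)=x_+^b/\Gamma(b+1)$, understood as a distribution when $b\le-1$. Its Fourier transform is $(i\xi)^{-b-1}$ for $\xi\ne0$, and $\Phi_b*\Phi_{b'}=\Phi_{b+b'+1}$. The next two lemmas are of classical type and are proved in Appendix A.

**Lemma 2.2 (Junction expansion).** *Near each junction there are numbers $\kappa_a,\kappa_a'$ such that:*
$$\begin{aligned}g-g_D&=\kappa_a\Phi_{1/2}(x)+\kappa_a'\Phi_{3/2}(x)+r_D(x),&|r_D|&\le Cx_+^{7/4},\\ w-w_N&=-\kappa_a\Phi_{-1/2}(-x)+\kappa_a'\Phi_{1/2}(-x)+r_N(x),&|r_N|&\le C(-x)_+^{3/4}.\end{aligned} \tag{2.5}$$
*Moreover, $u\in W^{1,3}(\mathbb D)$, and the Fourier coefficients of $g$ satisfy:*
$$\sum_{|\nu|\ge n}|g_\nu|^2\le Cn^{-2}. \tag{2.6}$$
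*If $F=1$, $g_D=w_N=0$ and $R(0)=0$, then $\kappa_a>0$ at both junctions.*

For $n=1,2$, define the harmonic functions:
$$\Psi_{a,n}=\frac1{2\pi}\sum_{\nu\ne0}(i\nu)^{n-3/2}r^{|\nu|}\mathrm e^{i\nu x}.$$

**Lemma 2.3 (Singular solutions).** *There is a unique $E_{a,n}\in\Psi_{a,n}+H^1(\mathbb D)$ that vanishes on the interior of $\Gamma_D$ and satisfies:*
$$\int_{\mathbb D}\nabla E_{a,n}\cdot\nabla\psi+R'(u)E_{a,n}\psi=0 \tag{2.7}$$
*for all $\psi\in C^\infty(\overline{\mathbb D})$ vanishing near $\Gamma_D$. The four functions $E_{a,n}$ are linearly independent on every disk in $\mathbb D$.*

## 3 The finite Global Relation near a junction

We work at one junction and drop the index $a$. Put $x_j=j+\sigma$ and $\hat y(\xi)=\sum_jy_j\mathrm e^{-ix_j\xi}$. Let $\delta_0$ be the unit sequence at $j=0$, and let $(\nabla y)_j=y_j-y_{j-1}$. Rapid decrease of a sequence is always uniform in $\sigma$, $t$ and $h$.

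For summable $y$, let $[y]\in\mathcal T_N$ have the nodal values $\sum_ny_{j+nM}$. Its Fourier coefficients in $x$ are $\frac h{2\pi}\hat y(h\nu)$. Therefore $h\Lambda[y]=[Ty]$, where $T$ is the convolution on $\mathbb Z$ with symbol $|\xi|$ on $[-\pi,\pi]$. Its kernel is:
$$T_0=\frac\pi2,\qquad T_k=-\frac2{\pi k^2}\ \ (k\text{ odd}),\qquad T_k=0\ \ (k\ne0\text{ even}). \tag{3.1}$$

### 3.1 The half-line problem

**Lemma 3.1 (Factorization).** *We have $T=A^\top A$, where $A$ and $B=A^{-1}$ are convolutions with kernels supported on $j\ge0$, and:*
$$A_j=O(j^{-3/2}),\qquad B_j=O(j^{-1/2}),\qquad A_0^2=\pi/\mathrm e.$$
*The symbol of $A$ is $A(\xi)=(i\xi)^{1/2}\gamma(i\xi)$, where $\gamma(i\xi)$ is analytic and unimodular on $(-\pi,\pi)$. Furthermore, $\gamma(p)=\exp(-\mu p+O(p^3))$ with $\mu=\sigma_*-\frac12$, and $\frac12<\sigma_*<\frac34$.*

*Proof.* The even function $l(\xi)=\log\frac{\xi}{2\sin(\xi/2)}$ has Fourier coefficients $l_k=O(k^{-2})$ and mean $l_0=\log\pi-1$. Set:
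$$l_+(z)=\frac{l_0}2+\sum_{k\ge1}l_kz^k,\qquad A(\xi)=(1-z)^{1/2}\mathrm e^{l_+(z)},\qquad z=\mathrm e^{-i\xi}.$$
Then $|A(\xi)|^2=|\xi|$ and $A_0^2=\mathrm e^{l_0}$. Sequences that are $O(k^{-2})$ form a Banach algebra under convolution, so $\mathrm e^{\pm l_+}$ have coefficients $O(k^{-2})$. This gives the kernel bounds.

The identity $l_+(z)+l_+(1/z)=l$ continues $l_+$ analytically across the unit circle, except at $-1$. Hence:
$$\log\gamma(p)=\tfrac12\log\frac{1-\mathrm e^{-p}}p+l_+(\mathrm e^{-p})$$
is analytic. It has real Taylor coefficients and is imaginary for imaginary $p$, so it is odd. Its derivative at zero is $-\mu=-\frac14-l_+'(1)$. Since $l(\xi)=O(\xi^2)$, the Schwarz integral formula gives:
$$l_+'(1)=-\frac1{8\pi}\int_{-\pi}^\pi\frac{l(\xi)}{\sin^2(\xi/2)}\,d\xi.$$
Thus $\mu=\sigma_*-\frac12$.

Finally, $0<\log(v/\sin v)\le v/\sin v-1\le(\frac\pi2-1)\sin^2v$ on $(0,\pi/2]$, by the series for $\arcsin$. Inserting this in (1.1) bounds $\sigma_*$. $\square$

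Fix a real even Schwartz function $\phi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The filtered forms of the singular terms in (2.5) are:
$$U^k_j=(\phi*\Phi_{k+1/2})(x_j),\qquad W^k_j=(-1)^{k+1}(\phi*\Phi_{k-1/2})(-x_j),\qquad k=0,1.$$
We also define:
$$s=\sigma-\sigma_*,\qquad \eta=\frac1{24}-\frac{s^2}2+t\Bigl(s+\frac12\Bigr). \tag{3.2}$$

**Lemma 3.2 (Correctors).** *Suppose $U$ decreases rapidly as $j\to-\infty$ and $W$ decreases rapidly as $j\to+\infty$. Then there is a rapidly decreasing $y$ such that $Z=By$ satisfies:*
$$U+Z=0\ \ (j<0),\qquad W+TZ+\tau(U_0+Z_0)\delta_0=0\ \ (j\ge0). \tag{3.3}$$
*For $(U,W)=(U^k,W^k)$, the transforms $\hat Z^k=\hat y^k/A$ satisfy, as $p=i\xi\to0$:*
$$\hat Z^0=p^{-1/2}\bigl(t-s-\eta p+O(p^2)\bigr),\qquad \hat Z^1=p^{-1/2}\bigl(\eta+O(p)\bigr). \tag{3.4}$$

*Proof.* We have $TZ=A^\top y$. The choices $y=-AU$ on $j<0$ and $y=-B^\top W$ on $j>0$ decrease rapidly and give (3.3) for $j\ne0$. The remaining equation is affine in $y_0$, with coefficient $A_0+\tau/A_0=A_0/(1+t)$, so it determines $y_0$.

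For the model data, let $\tilde\phi$ be the Schwartz function with transform $\hat\phi(\xi)\gamma(i\xi)$. It has integral $1$ and first moment $\mu$. Let $A$ and $A^\top$ act on functions by integer translations. Then $A\phi$ has transform $(i\xi)^{1/2}\gamma\hat\phi$, and $A^\top\tilde\phi$ has transform $(-i\xi)^{1/2}\hat\phi$.

Set $Q^0_j=1$ and $Q^1_j=x_j-\mu$. These are the samples of $\tilde\phi*x^k$. Since $x^k-\Phi_k(x)=(-1)^k\Phi_k(-x)$, we obtain:
$$(AU^k)_j=(\tilde\phi*\Phi_k)(x_j),\qquad A^\top(Q^k-AU^k)=-W^k.$$
In each convolution all factors decrease rapidly on the same side, which justifies regrouping them. Now take:
$$y^k=\mathbf 1_{j\ge0}Q^k+tQ^k_0\delta_0-AU^k.$$
This sequence decreases rapidly on both sides. The sum $U^k+Z^k$ vanishes for $j<0$ and equals $(1+t)Q_0^k/A_0$ at $j=0$. On $j\ge0$ we have $W^k+TZ^k=tA_0Q_0^k\delta_0$. Since $\tau=-A_0^2t/(1+t)$, this proves (3.3).

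To compute the transforms, put:
$$f(p)=\frac{\mathrm e^{-sp}}{2\sinh(p/2)}=\frac1p-s+\Bigl(\frac{s^2}2-\frac1{24}\Bigr)p+O(p^2).$$
Note that $\sigma-\mu=s+\frac12$. For small $\xi\ne0$, Abel summation of the first term of $y^k$ and Poisson summation of the last give:
$$\hat y^0=\mathrm e^{-\mu p}\bigl(f+t\mathrm e^{-(s+1/2)p}\bigr)-\frac{\gamma}p,\qquad \hat y^1=\mathrm e^{-\mu p}\bigl(-f'+t(s+\tfrac12)\mathrm e^{-(s+1/2)p}\bigr)-\frac{\gamma}{p^2}.$$
Dividing by $p^{1/2}\gamma$ and using $\gamma=\mathrm e^{-\mu p}(1+O(p^3))$ proves (3.4). $\square$

### 3.2 Transfer to the circle

Fix a smooth cutoff $\chi(x)$, equal to $1$ near $0$ and supported well inside the region where (2.5) holds. The supports at the two junctions are taken disjoint. We also write $\chi$ for the sequence $\chi(hx_j)$.

**Lemma 3.3 (Transfer).** *Let $n\in\{1,2\}$ and let $y$ decrease rapidly, with $\sum y_j=0$ if $n=2$. Put $Z=By$ and:*
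$$\mathcal Z=\frac h{2\pi}\sum_{0<|\nu|\le N}\hat Z(h\nu)\mathrm e^{i\nu x}.$$
*Then $|\mathcal Z_\nu|\le Ch^{n-1/2}|\nu|^{n-3/2}$, and:*
$$\|\mathcal Z-[\chi Z]\|_{H^{1/2}}+\|\Lambda\mathcal Z-h^{-1}[\chi TZ]\|_{H^{-1/2}}\le Ch^{n-1/2}. \tag{3.5}$$

*Proof.* The coefficient bound follows from $|A(\xi)|=|\xi|^{1/2}$.

Split $Z=Z'+Z''$ with $\hat Z'=\hat\phi\hat Z$. The function $\hat Z'$ is $(i\xi)^{n-3/2}$ times an element of $C_c^\infty(-\pi,\pi)$. Hence $Z'_j=O(|j|^{1/2-n})$, while $\nabla Z'$ and $TZ'$ are $O(|j|^{-1/2-n})$. The Fourier series of $Z''$ is $\mathrm e^{-l_+}$ times a smooth periodic function vanishing near zero. Hence $Z''=O(j^{-2})$, and $TZ''=\nabla Z'''$ with $Z'''=O(j^{-2})$.

By the product rule, both $\nabla((1-\chi)Z)$ and $(1-\chi)TZ$ therefore have the form $f+\nabla f'$. Here $f,f'$ vanish for $|j|<c/h$, and $f=O(|j|^{-n-1/2})$, $f'=O(j^{-2})$. The nodal values of $[f]$ and $[f']$ are then $O(h^{n+1/2})$ and $O(h^2)$. Using (2.3) and $|1-\mathrm e^{-ih\nu}|\le h|\nu|$, we obtain:
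$$\|[f+\nabla f']\|_{H^{-1/2}}\le C\|[f]\|_{L^2}+Ch^{1/2}\|[f']\|_{L^2}\le Ch^{n+1/2}.$$
Since $h\Lambda\mathcal Z=[TZ]$, this bounds the second term of (3.5).

Multiplying the coefficients of $\mathcal Z-[\chi Z]$ by $1-\mathrm e^{-ih\nu}$ gives those of $[\nabla((1-\chi)Z)]$. This factor has modulus at least $2h|\nu|/\pi$, so the nonzero modes of the first term are bounded as claimed. Its mean is $-\frac h{2\pi}\sum\chi Z=O(h^{n-1/2})$, by the decay of $Z$ and, when $n=2$, by $\sum Z_j=0$. $\square$

Let $\mathcal W_M$ be the space of functions in $H^1(\mathbb D)$ with trace in $\mathcal T_N^0$, and define:
$$b(v,\psi)=\int_{\mathbb D}\nabla v\cdot\nabla\psi+\sum_a\tau_av(\vartheta_a)\psi(\vartheta_a).$$

**Lemma 3.4 (Stability).** *For $\psi\in\mathcal W_M$, we have $b(\psi,\psi)\ge c\|\psi\|_{H^1}^2$.*

*Proof.* Let $z\in\mathcal T_N^0$ have mean $\bar z$. A fixed proportion of the nodes lies in $\mathrm{pre}$, so (2.3) gives $|\bar z|\le C\|z-\bar z\|_{L^2}$. Thus $\langle\Lambda z,z\rangle$ is uniformly equivalent to $\|z\|_{H^{1/2}}^2$ on $\mathcal T_N^0$.

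Take $Z=B\delta_0$ and $k_a=[\chi Z]\in\mathcal T_N^0$. We have $Z_0=1/A_0$, and $TZ=A_0\delta_0$ on $j\ge0$. Lemma 3.3 gives $\|k_a\|_{H^{1/2}}\le C$ and:
$$\langle\Lambda k_a,z\rangle=A_0z(\vartheta_a)+O(h^{1/2})\|z\|_{H^{1/2}}.$$
The two functions $k_a$ are therefore orthonormal for $\langle\Lambda\cdot,\cdot\rangle$ up to $O(h^{1/2})$. Bessel's inequality yields:
$$A_0^2\sum_az(\vartheta_a)^2\le(1+Ch^{1/2})\langle\Lambda z,z\rangle.$$
For $z=\psi|_{\mathbb T}$ we have $\langle\Lambda z,z\rangle\le\|\nabla\psi\|^2_{L^2}$. Since $\tau_a\ge-\frac37A_0^2$, the result follows. $\square$

By (2.2) and (2.3), the completion (2.4) is equivalent to the following identity for all $\psi\in\mathcal W_M$:
$$\int_{\mathbb D}\bigl(\nabla(u_\theta-G\rho)\cdot\nabla\psi+q[u_\theta]\psi\bigr)+\sum_a\tau_a(g_M-g_D)(\vartheta_a)\psi(\vartheta_a)=\langle I_Mw_N,\psi\rangle. \tag{3.6}$$

**Remark 3.5 (Small residuals are attainable).** By Lemma 3.4 and $R'\ge0$, the system (2.4) is strongly monotone in the unknown nodal values. Every network thus has a unique completion, which depends continuously on the network. Convex minimization also gives a solution $u_M$ of (3.6) with $\rho=0$, and $u_M$ is smooth because its trace is. Approximating $(u_M-Lg_M)/(1-r^2)$ in $C^2$ by networks [16] makes $\|\rho\|_{L^2}$ arbitrarily small for each fixed $M$.

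## 4 Error analysis and lower bounds

### 4.1 The junction law

Let $s_a$ and $\eta_a$ be given by (3.2) at each junction, and set:
$$m_a=(t_a-s_a)\kappa_a,\qquad \varepsilon=h\max_a|m_a|+h^2.$$

**Theorem 4.1 (Junction law).** *Let $u_\theta$ be completed approximations along a sequence $M\to\infty$, with $\|\rho\|_{L^2}=o(\varepsilon)$. Then, uniformly on compact subsets of $\mathbb D$:*
$$u_\theta-u=\sum_a\Bigl(h\,m_aE_{a,1}+h^2\eta_a\bigl(\kappa_a'E_{a,1}-\kappa_aE_{a,2}\bigr)\Bigr)+o(\varepsilon). \tag{4.1}$$
*Furthermore:*
$$\|u_\theta-u\|_{L^2(\mathbb D)}\le C(\varepsilon+h^{3/2}),\qquad \|g_M-g\|_{L^\infty}+\|g_M-g\|_{H^{1/2}}\le Ch^{1/2}. \tag{4.2}$$

In particular, the weights $t_a=\sigma_a-\sigma_*$ give $\varepsilon=h^2$. They depend only on the grid and the junctions, so the same weights serve every datum and every reaction.

*Proof.* **Step 1: an approximate completion.** Let $S$ be the multiplier $\hat\phi(h\nu)$ on $\mathbb T$. It maps into $\mathcal T_N$ and commutes with $\Lambda$. At each junction, extend $r_D,r_N$ by zero and put:
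$$U^2_j=h^{-7/4}\bigl(\phi*r_D(h\,\cdot)\bigr)(x_j),\qquad W^2_j=h^{-3/4}\bigl(\phi*r_N(h\,\cdot)\bigr)(x_j).$$
By (2.5), Lemma 3.2 applies to these sequences and gives a corrector $Z^2$. Define:
$$Z_a=h^{1/2}\kappa_aZ^0+h^{3/2}\kappa_a'Z^1+h^{7/4}Z^2.$$

On the support of $\chi$, the nodal values of $S(g-g_D)$ and $hS(w-w_N)$ are the same combinations of the $U^k$ and of the $W^k$, up to $O(h^\infty)$. Where $\chi\ne1$, both $S(g-g_D)$ and $\chi Z_a$ are $O(h^\infty)$ on $\mathrm{pre}$, and both $S(w-w_N)$ and $\chi TZ_a$ are $O(h^\infty)$ on $\mathrm{un}$. Also, $S$ changes smooth functions by $O(h^\infty)$.

It follows from (3.3) that $Sg+\sum_a[\chi Z_a]=g_D+O(h^\infty)$ on $\mathrm{pre}$. Let $\tilde g\in\mathcal T_N$ be this function with its values on $\mathrm{pre}$ reset to $g_D$. On $\mathrm{un}$, (3.3) gives:
$$Sw+\frac1h\sum_a\Bigl([\chi TZ_a]+\tau_a\mathbf 1_{\{\vartheta_a\}}(\tilde g-g_D)\Bigr)=w_N+O(h^\infty). \tag{4.3}$$

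By (3.4), the sequence $y^0-(t_a-s_a)\delta_0$ has sum zero. We apply Lemma 3.3 with $n=2$ to this sequence, and with $n=1$ to $\delta_0$, $y^1$ and $y^2$. If $\mathcal Z_a$ is the polynomial associated with $Z_a$, we obtain:
$$\Bigl\|\tilde g-Sg-\sum_a\mathcal Z_a\Bigr\|_{H^{1/2}}\le C\varepsilon,\qquad |(\mathcal Z_a)_\nu|\le C\bigl(h|m_a||\nu|^{-1/2}+h^2|\nu|^{1/2}\bigr). \tag{4.4}$$
The same lemma and $w=\Lambda g+L^*q[u]$ give, in $H^{-1/2}$:
$$\Lambda(\tilde g-g)+w=Sw+\frac1h\sum_a[\chi TZ_a]+(I-S)L^*q[u]+O(\varepsilon).$$
Since $q[u]\in H^1$, we have $\|(I-S)L^*q[u]\|_{H^{-1/2}}\le Ch^2$. Hence (4.3) and (2.3) imply, for $\psi\in\mathcal W_M$:
$$\Bigl|\langle\Lambda(\tilde g-g)+w-I_Mw_N,\psi\rangle+\sum_a\tau_a(\tilde g-g_D)(\vartheta_a)\psi(\vartheta_a)\Bigr|\le C\varepsilon\|\psi\|_{H^1}. \tag{4.5}$$

**Step 2: error bounds.** We sum the coefficient bounds (2.6) and (4.4), and use $\|z\|_\infty\le C\sqrt{\log M}\,\|z\|_{H^{1/2}}$ on $\mathcal T_N$. This shows that $\tilde g-g$ is:

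- $O(\varepsilon)$ in $H^{-3/2}$;
- $O(\varepsilon+h^{3/2})$ in $H^{-1/2}$;
- $O(h^{1/2})$ in $H^{1/2}$ and in $L^\infty$.

Put $e_1=L(\tilde g-g)+G\rho$. The maximum principle and the mapping properties of $L^*$ give, for all $\psi\in H^1(\mathbb D)$:
$$\|e_1\|_\infty\le Ch^{1/2},\qquad \|e_1\|_{L^2}\le C(\varepsilon+h^{3/2}),\qquad \Bigl|\int e_1\psi\Bigr|\le C\varepsilon\|\psi\|_{H^1}.$$
Consequently:
$$\|R(u+e_1)-R(u)-R'(u)e_1\|_{L^{6/5}}\le C\|e_1\|_{L^2}^{5/3}=o(\varepsilon). \tag{4.6}$$
Multiplication by $R'(u)\in W^{1,3}$ is bounded on $H^1$. Therefore $|\int(R(u+e_1)-R(u))\psi|\le C\varepsilon\|\psi\|_{H^1}$.

The function $v=u_\theta-u-e_1$ lies in $\mathcal W_M$. By (3.6), Green's formula and (4.5):
$$\Bigl|b(v,\psi)+\int(R(u_\theta)-R(u+e_1))\psi\Bigr|\le C\varepsilon\|\psi\|_{H^1},\qquad\psi\in\mathcal W_M.$$
For $\psi=v$ the integral is nonnegative, so Lemma 3.4 gives $\|v\|_{H^1}\le C\varepsilon$. This proves (4.2).

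For later use, write $R(u_\theta)-R(u+e_1)=c_Mv$ with $c_M=\int_0^1R'(u+e_1+\lambda v)\,d\lambda$. Then $c_M\to R'(u)$ in measure. Trudinger's inequality [17] bounds $\int\mathrm e^{k|v|}$ on bounded subsets of $H^1(\mathbb D)$, for each $k$. Thus $c_M$ is bounded in $L^4$ and converges in $L^2$. Together with (4.6), this gives:
$$\|R(u_\theta)-R(u)-R'(u)(u_\theta-u)\|_{L^1}=o(\varepsilon). \tag{4.7}$$

**Step 3: identification of the limit.** It suffices to prove (4.1) along a further subsequence of any given subsequence. Write:
$$u_\theta-u=e_2+v',\qquad e_2=L\Bigl(Sg-g+\sum_a\mathcal Z_a\Bigr),\qquad\|v'\|_{H^1}\le C\varepsilon.$$
We may assume that $v'/\varepsilon\rightharpoonup V$ in $H^1$, and that the following limits exist:
$$c_{a,1}=\lim\frac{hm_a+h^2\eta_a\kappa_a'}\varepsilon,\qquad c_{a,2}=-\lim\frac{h^2\eta_a\kappa_a}\varepsilon.$$
By (3.4), for each fixed $\nu\ne0$:
$$2\pi(\mathcal Z_a)_\nu=(hm_a+h^2\eta_a\kappa_a')(i\nu)^{-1/2}-h^2\eta_a\kappa_a(i\nu)^{1/2}+O(h^{9/4}).$$
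Hence the trace of $e_2/\varepsilon$ converges weakly in $H^{-3/2}$ to that of $\Psi=\sum c_{a,n}\Psi_{a,n}$, and $e_2/\varepsilon\to\Psi$ locally uniformly.

Next, $|\Delta v'|\le C|e_1|+|c_Mv|+|\rho|$, which is $O(\varepsilon)$ in $L^2_{\rm loc}$. So $v'/\varepsilon$ is bounded in $H^2_{\rm loc}$, and $(u_\theta-u)/\varepsilon\to E:=\Psi+V$ locally uniformly.

If $f$ is smooth and supported inside $\Gamma_D$, then (2.3) gives:
$$\langle g_M-g,f\rangle=\langle g_M-I_Mg_D,I_Mf\rangle+O(h^\infty)=O(h^\infty).$$
Thus $E=0$ on the interior of $\Gamma_D$.

Now let $\psi$ be smooth and vanish near $\Gamma_D$. The function $\psi+L(I_M\psi-\psi)$ lies in $\mathcal W_M$, vanishes at the nodes $\vartheta_a$ for large $M$, and differs from $\psi$ by $O(h^\infty)$. Inserting it in (3.6) and subtracting the weak form of (2.1) gives:
$$\int\nabla(u_\theta-u)\cdot\nabla\psi+(R(u_\theta)-R(u))\psi=o(\varepsilon).$$
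We use (4.7), divide by $\varepsilon$ and pass to the limit. The terms involving $e_2$ converge because they pair its trace with $\Lambda\psi+L^*(R'(u)\psi)\in H^{3/2}$. Hence $E$ satisfies (2.7), and uniqueness gives $E=\sum c_{a,n}E_{a,n}$. $\square$

A gated network can imitate any continuous function on a compact subset of $\mathbb D$. An interior lower bound for all networks must therefore also count the PDE residual.

**Corollary 4.2 (Order barriers).** *Suppose $\kappa_a\ne0$ at both junctions. Fix a closed disk $K\subset\mathbb D$ and put $\mathcal E=\|u_\theta-u\|_{L^2(K)}+\|\rho\|_{L^2(\mathbb D)}$. There is $c>0$ such that, for all large $M$, all rotations and all completed approximations:*

1. *if $t_a=0$, then $\mathcal E\ge c\,(h\max_a|\sigma_a-\sigma_*|+h^2)$;*
2. *if $t_a=0$ and $\alpha=\pi$, then $\mathcal E\ge ch$;*
3. *if $\alpha=\pi$, then $\mathcal E\ge ch^2$ for all weights $|t_a|\le3/4$.*

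*The orders in 1 and 2 are attained, and the order in 3 is attained for $t_a=s_a$.*

*Proof.* Suppose that $\mathcal E=o(\varepsilon)$ along a sequence. By (4.1) and Lemma 2.3, both $h^2\eta_a$ and $hm_a$ are $o(\varepsilon)$ at each junction. Hence $\varepsilon\sim h^2$, $t_a-s_a\to0$ and $\eta_a\to0$. By (3.2), $\frac1{24}+\frac12s_a(1+s_a)\to0$. Since $s_a>-\frac34$, both $s_a$ and $t_a$ tend to:
$$s_0=-\tfrac12+\tfrac1{\sqrt6}\in(-\tfrac14,0).$$
This is impossible if $t_a=0$, which proves 1.

If $\alpha=\pi$, then $\sum_a\sigma_a\in\{\frac12,\frac32\}$ because $M$ is odd. So $\sum_as_a$ equals either $\frac12-2\sigma_*<-\frac12$ or $\frac32-2\sigma_*>0$. Neither value is $0$, so 1 implies 2. Neither is $2s_0$, which proves 3. Attainment follows from Theorem 4.1 and Remark 3.5. $\square$

### 4.2 Limits for arbitrary completions

We now allow the trace to be chosen from $\mathcal T_N$ by any rule. For $f\in\mathcal T_N$, the function $X\mapsto f(hX)$ is entire of exponential type at most $\pi$. Montel's theorem and the identity theorem give the following principle.

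**(N)** *If such functions are uniformly bounded on $\mathbb R$ and tend to zero in $L^2(0,1)$, then they tend to zero locally uniformly.*

To detect the singularity, take a Schwartz function $\omega$ with $\hat\omega\in C_c^\infty(0,\infty)$ and $\int\Phi_{1/2}\,\omega=1$. The support of $\hat\omega$ can be placed in any given open interval of $(0,\infty)$. Since $\int\omega=0$, (2.5) gives:
$$\ell_h(g)\to\kappa_a,\qquad\text{where}\quad\ell_h(f):=h^{-1/2}\int_{\mathbb R}f(hX)\,\omega(X)\,dX. \tag{4.8}$$

**Lemma 4.3 (Flux profile).** *Suppose $\kappa_a\ne0$, and let $f_M\in\mathcal T_N$ satisfy $\|f_M-g\|_\infty\le C_0h^{1/2}$. Then the functions $V_M(X)=h^{1/2}(\Lambda f_M)(hX)$ are uniformly bounded, and $\liminf\|V_M\|_{L^2(0,1)}>0$.*

*Proof.* By (2.6), $\|\Lambda Sg\|_\infty\le Ch^{-1/2}$ and $\|f_M-Sg\|_\infty\le Ch^{1/2}$. Boundedness follows from Szegő's inequality $\|\Lambda z\|_\infty\le N\|z\|_\infty$ on $\mathcal T_N$ [18].

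Replacing $\omega$ by $k^{-3/2}\omega(\cdot/k)$ with $k$ large preserves its normalization and makes $C_0\|\omega\|_{L^1}\le|\kappa_a|/2$. Then $\liminf|\ell_h(f_M)|\ge|\kappa_a|/2$. On the other hand, $\ell_h(f_M)=\int V_M\omega_1$, where $\omega_1$ is the Schwartz function with transform $\hat\omega/|\xi|$. If $V_M\to0$ in $L^2(0,1)$ along a subsequence, this integral would tend to zero by (N) and dominated convergence. $\square$

**Theorem 4.4 (Limits of the trace space).** *Suppose $\kappa_a\ne0$ at some junction, and fix $C_0$. There is $c>0$ such that, for large $M$, every $v\in H^2(\mathbb D)$ with trace $f\in\mathcal T_N$ and $\|\Delta v\|_{L^2}\le C_0$ satisfies:*
$$\|f-g\|_\infty\ge ch^{1/2},\qquad \|v-u\|_{L^2(\mathbb D)}\ge ch^{3/2}. \tag{4.9}$$
*If also $\|f-g\|_\infty\le C_0h^{1/2}$, then:*
$$\|\partial_nv-w_N\|_{L^2(\Gamma_N)}\ge c. \tag{4.10}$$

*Proof.* Take $\hat\omega$ supported in $(4,5)$. Then $\ell_h(f)=0$, and (4.8) gives the first bound.

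Let $\omega_h$ be the periodization of $\omega(x/h)$, so that $|\langle f-g,\omega_h\rangle|\ge ch^{3/2}$. Choose $\lambda\in C_c^\infty(\mathbb R)$ with $\lambda(0)=0$ and $\lambda'(0)=-1$, and put $\psi=h\,\omega_h\,\lambda((1-r)/h)$. Then $\psi=0$ and $\partial_n\psi=\omega_h$ on $\mathbb T$, while $\|\psi\|_{L^2}\le Ch^2$ and $\|\Delta\psi\|_{L^2}\le C$. Green's formula gives:
$$ch^{3/2}\le\Bigl|\int(v-u)\Delta\psi-\psi\Delta(v-u)\Bigr|\le C\|v-u\|_{L^2}+Ch^2.$$
This proves (4.9).

Finally, $\partial_nv-w_N-\Lambda f=L^*\Delta v-w_N$ is bounded in $H^{1/2}\subset L^4$. Its $L^2$ norm on $0<x<h$ is therefore $O(h^{1/4})$. By Lemma 4.3, the $L^2$ norm of $\Lambda f$ on that arc stays bounded below, which proves (4.10). $\square$

Thus the weights $t_a=s_a$ attain both orders in (4.9). The bound (4.10) shows that residual convergence, as in [3, Corollary 4.5], is incompatible with an optimally accurate trace once the solution is singular.

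## 5 Computed versus trained traces

In this section $R=0$ and $t_a=0$, so the completion $g_M$ does not depend on the network. For fixed $\lambda_N>0$, consider the exactly integrated loss:
$$\mathcal J(v)=\|\Delta v+F\|_{L^2(\mathbb D)}^2+\lambda_N\|\partial_nv-w_N\|_{L^2(\Gamma_N)}^2.$$
Gated networks of arbitrary width are dense in $H^2\cap H_0^1$. The lifted PINNs and the Fokas-PINNs therefore have the following closures in $H^2$:
$$\mathcal A^{\rm lift}=\{v\in H^2:\ v|_{\mathbb T}\in\mathcal T_N,\ v=g_D\text{ on }\mathrm{pre}\},\qquad \mathcal A^{\rm GR}=\{v\in H^2:\ v|_{\mathbb T}=g_M\}.$$
For fixed $M$, the quadratic part of $\mathcal J$ is coercive on $\mathcal W_M\cap H^2$. Indeed, the trace space is finite-dimensional, and $\Lambda z=0$ on $\Gamma_N$ forces $z\in\mathcal T_N^0$ to vanish. So $\mathcal J$ has unique minimizers $u^{\rm lift}$ and $u^{\rm GR}$ on the two classes, and minimizing sequences of networks converge to them.

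We first control the flux on the whole circle by its values on $\mathrm{un}$. Let $d_j$ be one plus the distance from node $j$ to the nearest junction, measured in units of $h$.

**Lemma 5.1 (Flux estimate).** *Let $z\in\mathcal T_N^0$, and let $f_j$ be the nodal values of $\Lambda z$. Then:*
$$\|\Lambda z\|_\infty\le C\Sigma+C\|f\|_{\ell^2(\mathrm{un})},\qquad \Sigma:=\sum_{k\in\mathrm{un}}d_k^{-1/2}|f_k|.$$

*Proof.* Number the unknown nodes $0,\dots,m-1$, and regard $z$ as a sequence on $\mathbb Z$ supported there. The nodal matrix of $\Lambda$ is symmetric with zero row sums. By (3.1), and because $M$ is odd, its off-diagonal entries are at most $-ch$. Its block on $\mathrm{un}$ is thus diagonally dominant with a fixed positive margin, and:
$$\sum|z_k|\le C\sum_{\mathrm{un}}|f_k|\le Ch^{-1/2}\Sigma.$$
For $j$ in the period centred on $[0,m)$, the periodic images in $h\Lambda z=[Tz]$ contribute at most $Ch^2\sum|z_k|$. Hence:
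$$|hf_j-(Tz)_j|\le Ch^{3/2}\Sigma. \tag{5.1}$$
With $\varphi=|Tz|\mathbf 1_{[0,m)}$, it follows that $\sum_k(k+1)^{-1/2}\varphi_k\le Ch\Sigma$.

Set $P=B\mathbf 1_{j\ge0}B^\top\varphi$. This sequence vanishes for $j<0$, tends to zero, and satisfies $TP=\varphi$ on $j\ge0$. By (3.1), if a sequence tends to zero and has a negative minimum, its image under $T$ is negative at that point. Applying this first to $P$ and then to $P\pm z$ gives $|z|\le P$. For $j<0$, Lemma 3.1 now yields:
$$|(Tz)_j|\le|(TP)_j|\le C\sum_k\varphi_k\sum_{i=0}^k(i+|j|)^{-3/2}(k-i+1)^{-1/2}\le Ch|j|^{-1/2}\Sigma.$$
Here we split the inner sum at $i=k/2$ to bound it by $C|j|^{-1/2}(k+1)^{-1/2}$.

The other junction is symmetric. By (5.1), $|f_j|\le Cd_j^{-1/2}\Sigma$ on $\mathrm{pre}$, so $\|f\|_{\ell^4(\mathrm{pre})}\le C\Sigma$. The values of the cardinal functions at any point are uniformly bounded in $\ell^{4/3}$, and Hölder's inequality finishes the proof. $\square$

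**Theorem 5.2 (Separation).** *Let $R=0$ and suppose $\kappa_a\ne0$ at some junction. For large $M$ and every $\delta>0$:*
$$\min_{\mathcal A^{\rm lift}}\mathcal J\ge\frac c{\log M},\qquad \|u^{\rm lift}-u\|_{L^2}\ge\frac c{\log M},\qquad \|u^{\rm GR}-u\|_{L^2}\le C_\delta M^{-1/2+\delta}.$$

*Proof.* Put $D_M=I_Mw_N+P_NL^*F$ and $Y^{\rm GR}=\Lambda g_M-D_M\in\mathcal T_N$. By (2.4), $Y^{\rm GR}$ vanishes on $\mathrm{un}$. By (4.2), Lemma 4.3 applies to $g_M$.

**Step 1: the loss.** Suppose that $\mathcal J(v)\log M\to0$ along a sequence, with $v\in\mathcal A^{\rm lift}$. Set $Y=\Lambda(v|_{\mathbb T})-D_M$ and $\mathsf m=1+h^{1/2}\|Y\|_\infty$. By (2.2):
$$\|Y\|_{L^2(\Gamma_N)}\le C\mathcal J(v)^{1/2}+O(h^\infty)=o\bigl((\log M)^{-1/2}\bigr).$$
By (N), $h^{1/2}Y(hX)/\mathsf m\to0$ locally uniformly at both junctions.

Take a Schwartz function $\phi_1$ with $\hat\phi_1=1$ on $[-\pi,\pi]$, so that:
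$$Y(\vartheta_k)=\int\phi_1(X)\,Y(\vartheta_k-hX)\,dX,\qquad k\in\mathrm{un}.$$
Split the integrand according to $\Gamma_N$ and $\Gamma_D$. The first part gives a vector with $\ell^2$ norm at most $Ch^{-1/2}\|Y\|_{L^2(\Gamma_N)}$. The second gives a vector with $\ell^1$ norm at most:
$$C\sum_a\int_{\mathbb R}\frac{|Y(hX)|}{1+X^2}\,dX=o(\mathsf mh^{-1/2}).$$
Apply Lemma 5.1 to $z=v|_{\mathbb T}-g_M$, for which $\Lambda z=Y-Y^{\rm GR}$ agrees with $Y$ on $\mathrm{un}$. Since $\sum d_k^{-1}\le C\log M$, we obtain:
$$h^{1/2}\|Y-Y^{\rm GR}\|_\infty=o(\mathsf m).$$
As $h^{1/2}Y^{\rm GR}$ is bounded, so is $\mathsf m$. Hence $h^{1/2}Y^{\rm GR}(hX)\to0$ locally uniformly. Since $D_M$ is bounded, this contradicts Lemma 4.3.

**Step 2: the lifted PINN.** Choose $u_s\in C^\infty(\overline{\mathbb D})$ with Cauchy data $(g_D,w_N)$ on $\mathbb T$. Choose its second and third normal derivatives so that $\Theta=\Delta u_s+F$ lies in $H_0^2$. The function $\tilde u_s=u_s+L(I_Mg_D-g_D)$ belongs to $\mathcal A^{\rm lift}$, so $\mathcal J(u^{\rm lift})$ is bounded.

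The first variation of $\mathcal J$ at $u^{\rm lift}$ vanishes in the direction $u^{\rm lift}-\tilde u_s$. This gives:
$$\mathcal J(u^{\rm lift})=\int(\Delta u^{\rm lift}+F)\,\Theta+O(h^\infty)=\int(u^{\rm lift}-u)\,\Delta\Theta+O(h^\infty).$$
The second bound follows from Step 1 and the Cauchy–Schwarz inequality.

**Step 3: the Fokas-PINN.** The function $u_M=Lg_M+GF$ has zero PDE residual, so $\|u_M-u\|_{L^2}\le Ch$ by (4.2). Also, $\partial_nu_M-w_N=Y^{\rm GR}+O(h^\infty)$. Write $u^{\rm GR}=u_M+v$ with $v\in H^2\cap H_0^1$. The first variation in the direction $v$ gives:
$$\|\Delta v\|_{L^2}^2\le\lambda_N\Bigl|\int_{\Gamma_N}Y^{\rm GR}\,\partial_nv\Bigr|+O(h^\infty)\|\Delta v\|_{L^2}.$$
By (2.6), $\|\Lambda Sg\|_{L^2}\le C\sqrt{\log M}$, and by (4.2), $\|\Lambda(g_M-Sg)\|_{L^2}\le C$. Hence $\|Y^{\rm GR}\|_{L^2}\le C\sqrt{\log M}$. By (2.3), $Y^{\rm GR}$ is orthogonal to $\mathcal T_N^0$.

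Extend functions on $\Gamma_N$ by zero, and let $\Pi$ be the orthogonal projection onto $\mathcal T_N^0$. As a map into $L^2(\mathbb T)$, the operator $I-\Pi$ has norm at most $1$ on $L^2(\Gamma_N)$. Comparison with $I_M$ shows that it has norm at most $Ch$ on $H_0^1(\Gamma_N)$. For $0<k<\frac12$ we have $[L^2,H_0^1]_k=H^k(\Gamma_N)$ [19], so its norm on that space is at most $C_kh^k$.

Since $\|\partial_nv\|_{H^{1/2}}\le C\|\Delta v\|_{L^2}$, we conclude that $\|v\|_{H^2}\le C_kh^k\sqrt{\log M}$. This proves the third bound. $\square$

**Remark 5.3.** Theorem 5.2 concerns the exactly integrated loss. The experiments of [3] sample the Neumann term only at the completion nodes. There $u_M$ has residual $O(h^\infty)$, and we claim no separation for that loss. The residual in (4.10) then lies between the nodes and is invisible to the training loss.

## 6 An explicit example

Take $R=0$, $F=1$, $g_D=w_N=0$ and $\alpha=\pi$. Use a complex coordinate $z$ in which $\Gamma_N$ is the right half of the circle. Direct verification gives:
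$$u=\frac{1-|z|^2}4+\log\Bigl|\frac{1+z+\sqrt{1+z^2}}{\sqrt2}\Bigr|,\qquad \kappa_a=\frac{\sqrt\pi}2,\qquad \kappa_a'=-\frac{\sqrt\pi}8,$$
$$\sum_aE_{a,1}=\frac1{\sqrt\pi}\operatorname{Re}\frac{1+z}{(1+z^2)^{1/2}},\qquad \sum_aE_{a,2}=\frac14\sum_aE_{a,1}-\frac1{\sqrt\pi}\operatorname{Re}\frac{z(1+z)}{(1+z^2)^{3/2}}.$$
By symmetry, $E_{a,n}(0)$ is the same for both junctions. Thus (4.1) becomes:
$$u_\theta(0)-u(0)=\frac h4\sum_a(t_a-s_a)-\frac{h^2}8\sum_a\eta_a+o(\varepsilon).$$

The grid of [3] has offsets $\sigma_a=1$ and $\sigma_a=\frac12$. The leading error is then $-0.1885/M$ for the original completion and $-1.033/M^2$ for $t_a=s_a$. As a check on the constants, the table compares these terms with the errors at the centre obtained by solving (2.4) directly, with $\rho=0$.

| $M$ | original | $-0.1885/M$ | corrected | $-1.033/M^2$ |
|---|---|---|---|---|
| 5 | $-0.0509$ | $-0.0377$ | $-0.0380$ | $-0.0413$ |
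| 7 | $-0.0337$ | $-0.0269$ | $-0.0193$ | $-0.0211$ |
| 9 | $-0.0253$ | $-0.0209$ | $-0.0121$ | $-0.0128$ |

At the resolution $M=65$ used in [3], the leading terms are $-2.9\times10^{-3}$ and $-2.4\times10^{-4}$, while $u(0)\approx0.597$.

## 7 Conclusion

On singular mixed problems, the accuracy of a well-trained FokasNet on the disk is set by the position of the junctions relative to the nodes. The original completion is first order on the half-Dirichlet configuration, and no placement makes it better than second order. One explicit entry per junction reaches the $L^2$ limit of the trace space, so a higher $L^2$ order with bounded Laplacian requires a different trace space. For Poisson's equation with the exactly integrated loss, computing the trace is exponentially more efficient in the number of nodes than training it.

Our results assume exact volume moments and do not address the dynamics of the optimizer. The analogous law on the ball, where the junction is a curve, remains open.

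## Appendix A. Proofs of the preliminary lemmas

*Proof of Lemma 2.2.* Subtract from $u$ a smooth function with Cauchy data $(g_D,w_N)$. The difference $U$ has bounded Laplacian and homogeneous boundary conditions, so it is $C^1$ up to the boundary away from the junctions.

Near a junction, the variable $\omega=\sqrt\zeta$ ranges over a quarter disk. Reflect $U$ evenly across the real axis and oddly across the imaginary axis. This gives an $H^1$ function near $0$ with $\Delta_\omega U=O(|\omega|^2)$. Up to a holomorphic function, $\partial_\omega U$ is a multiple of the Cauchy transform of $\Delta_\omega U$. We use the identity:
$$\frac1{\omega-\omega'}+\sum_{k=0}^2\frac{\omega^k}{\omega'^{\,k+1}}=\frac{\omega^3}{\omega'^{\,3}(\omega-\omega')}.$$
It shows that $\partial_\omega U$ is a quadratic polynomial in $\omega$ plus $O(|\omega|^3\log(1/|\omega|))$.

The reflection symmetries leave only $\operatorname{Re}\omega$ and $\operatorname{Re}\omega^3$ in the expansion of $U$. Hence:
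$$U=\kappa_a\frac{\operatorname{Re}\zeta^{1/2}}{\Gamma(3/2)}+\kappa_a'\frac{\operatorname{Re}\zeta^{3/2}}{\Gamma(5/2)}+O(|\zeta|^{7/4}),$$
and the gradient of the remainder is $O(|\zeta|^{3/4})$. This gives (2.5) and $\nabla u\in L^3$. It also shows that $g$ is a Lipschitz function plus cut-off multiples of $\Phi_{1/2}$, which gives (2.6).

For the last assertion, $-\Delta u+cu=1$ with bounded $c=R(u)/u\ge0$. The maximum principle makes the evenly reflected solution positive on the half disk $\operatorname{Re}\omega>0$. Hopf's lemma at $\omega=0$ then gives $\kappa_a>0$. $\square$

*Proof of Lemma 2.3.* For $b>0$, the function $\sum_{\nu\ge1}\nu^{b-1}\mathrm e^{i\nu\zeta}-\Gamma(b)(-i\zeta)^{-b}$ extends holomorphically to $|\zeta|<2\pi$, by the standard expansion of the polylogarithm. Take $b=n-\frac12$. Then $\Psi_{a,n}$ differs by a smooth function from:
$$E^0=\chi(|\zeta|)\,\frac{\operatorname{Re}\zeta^{1/2-n}}{\Gamma(3/2-n)}.$$
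The function $E^0$ satisfies both homogeneous boundary conditions, and $(-\Delta+R'(u))E^0\in L^{6/5}$. The Lax–Milgram lemma supplies the required correction in $H^1$.

Uniqueness holds because the test functions in (2.7) are dense among the $H^1$ functions vanishing on $\Gamma_D$. Finally, a combination of the $E_{a,n}$ that vanishes on a disk vanishes on $\mathbb D$, by unique continuation for $-\Delta+R'(u)$. Its singular terms then force every coefficient to be zero. $\square$
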